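# A Short Convergence Proof for Sequential Convex Approximation in Multi-Follower Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lampariello, Sagratella, Sasso and Stein proposed a sequential convex approximation method for single-leader multi-follower games. Their setting has compact convex strategy sets, continuously differentiable objectives that are convex in all variables jointly, and a Lipschitz gradient for the leader. We give a short proof of their two convergence theorems, with the same constants and no additional hypotheses. A two-sided affine estimate replaces the analysis of the value functions. A single separating hyperplane then gives one inequality from which all the stationarity statements follow. As in the original theorems, these statements need a positive proximal parameter, together with the Mangasarian–Fromovitz condition if the followers' problems are solved exactly, or with Lipschitz and strong convexity assumptions and a positive relaxation if they are not.

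**Keywords:** single-leader multi-follower game, value function, sequential convex approximation, Fritz John conditions, theorem of the alternative

**Mathematics Subject Classification:** 90C26, 90C30, 90C33, 91A65

## 1 Introduction

In a single-leader multi-follower game, the leader's decision is a parameter of a Nash game played by several followers. In the optimistic version, the leader minimizes over its own decision and over the resulting, possibly approximate, equilibria. The equilibrium requirement can be written as one optimal value constraint per follower. When the followers' objectives are convex in all variables, each such constraint is a difference of convex functions. This structure is used for one follower in [5, 15] and for several in [6].

The method of Lampariello, Sagratella, Sasso and Stein [6] linearizes the value functions and solves a proximal convex subproblem at each iteration. Their main result, [6, Theorem 5.5], concerns exact responses by the followers. Its companion, [6, Theorem 4.4], concerns inexact responses. The proofs use subdifferential calculus for the value functions and semicontinuity theorems for parametric feasible sets. The exact case also uses the equivalence of the Mangasarian–Fromovitz constraint qualification (MFCQ) with Slater's condition for the subproblem, and a formula for tangent cones.

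Other arguments are available for related methods. One can pass to the limit in the subproblems' KKT systems if the multipliers are bounded [13], or approximate the points of the limiting feasible set under a Slater condition [7]. The shortest argument we know is that of [9]; see also [8]. It observes that a strictly feasible point of the limiting subproblem is feasible for nearby subproblems. Slater's condition is then used to extend the limiting inequality to all feasible points, and again to obtain multipliers. To apply this to [6, Theorem 5.5], one must also establish the smoothness of the value functions and derive Slater's condition from the MFCQ.

We keep only the first observation of that argument. It already shows that a certain system of strict convex inequalities has no solution, so separation can be applied at once, before any constraint qualification is considered. Under the assumptions of Sections 2 and 3, we proceed as follows.

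- One estimate, taken directly from the gradient inequality, supplies what is needed about the value functions (Proposition 2.1).
- One separation gives a multiplier inequality on the whole strategy set (Lemma 3.2). A constraint qualification serves only to show that the objective's multiplier is not zero.
- Both theorems of [6] are read off from this inequality (Theorems 4.1 and 5.1). We need no semicontinuity theorem, no passage from the MFCQ to Slater's condition, no extension from strictly feasible points, and no tangent cone calculus.

The theorems and the algorithm belong to [6], and our feasibility, descent and error estimates are condensed forms of those given there. The other ideas also have precedents. The gradient formula for the value function is classical [11], and squeezing a value function between smooth functions goes back to Benveniste and Scheinkman [1]. Our separation step is the alternative theorem of Fan, Glicksberg and Hoffman [2]. Treating objective and constraints together, so as to postpone constraint qualifications, is familiar from feasible direction methods [12], improvement functions [14] and the Fritz John analysis in [4]; the multiplier rule itself is due to John [3]. Our contribution is the shorter route through these ingredients.

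Beyond elementary facts about differentiable convex functions, the proofs use only the following result [10, Theorem 11.3].

> **Separation theorem.** If $G\subseteq\mathbb R^m$ is nonempty and convex and $0\notin G$, there is $\lambda\neq0$ such that $\lambda^\top r\ge0$ for all $r\in G$.

## 2 The game: setting and a value function estimate

The leader chooses $x\in X\subseteq\mathbb R^p$, and follower $\nu\in\{1,\dots,N\}$ chooses $y^\nu\in Y_\nu\subseteq\mathbb R^{n_\nu}$. Put $n=\sum_\nu n_\nu$, $u=(x,y)$ and $U=X\times Y_1\times\dots\times Y_N$. We work throughout under the standing assumptions of [6]:

- the sets $X,Y_1,\dots,Y_N$ are nonempty, compact and convex;
- the leader's objective $F$ and the followers' objectives $\theta_1,\dots,\theta_N$ are convex and continuously differentiable on $\mathbb R^{p+n}$;
- $\nabla F$ is Lipschitz continuous on $U$ with modulus $L_{\nabla F}$.

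Let $D$ be the diameter of $U$ and let $H=\max_U\|\nabla F\|$. Norms are Euclidean, vector inequalities are componentwise, and a scalar added to a vector is added to each entry.

We write $u^{-\nu}=(x,y^{-\nu})$ for all variables other than $y^\nu$, so that $\theta_\nu(u)=\theta_\nu(y^\nu,u^{-\nu})$. The corresponding partial gradients are $\nabla_\nu$ and $\nabla_{-\nu}$. With the value functions

$$\varphi_\nu(u)=\min_{w\in Y_\nu}\theta_\nu(w,u^{-\nu})$$

and a tolerance $\varepsilon\in\mathbb R^N_+$, the game is

$$\text{minimize } F(u)\quad\text{over}\quad W_\varepsilon=\{u\in U:\ \theta_\nu(u)-\varphi_\nu(u)\le\varepsilon_\nu\ \text{ for all }\nu\}. \tag{MFG$_\varepsilon$}$$

For $\eta\ge0$, the set $S^\eta(u)$ of $\eta$-optimal responses consists of the $z=(z^1,\dots,z^N)\in\prod_\nu Y_\nu$ with

$$\theta_\nu(z^\nu,u^{-\nu})\le\theta_\nu(w,u^{-\nu})+\eta\qquad\text{for all }\nu\text{ and all }w\in Y_\nu .$$

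When $\eta>0$, and only then, we also assume the following for all $\nu$ and $u^{-\nu}$.

**A1** The map $\nabla_{-\nu}\theta_\nu(\cdot,u^{-\nu})$ is Lipschitz continuous with modulus $L$.

**A2** The function $\theta_\nu(\cdot,u^{-\nu})$ is strongly convex with modulus $c>0$.

Set $e=0$ if $\eta=0$, and $e=\eta+LD\sqrt{2\eta/c}$ if $\eta>0$. A response $z$ at $u$ defines the affine functions

$$\ell_\nu(v;u,z)=\theta_\nu(z^\nu,u^{-\nu})+\nabla_{-\nu}\theta_\nu(z^\nu,u^{-\nu})^\top(v^{-\nu}-u^{-\nu}).$$

**Proposition 2.1** *Let $u\in U$ and $\nu\in\{1,\dots,N\}$.*

*(i) If $z\in S^0(u)$, then for $v\in\mathbb R^{p+n}$*

$$0\le\varphi_\nu(v)-\ell_\nu(v;u,z)=o(\|v-u\|)\quad\text{as }v\to u, \tag{1}$$

*the inequality being valid for every $v$. In particular, $\varphi_\nu$ is differentiable at $u$, with the same value and gradient there as $\ell_\nu(\cdot\,;u,z)$.*

*(ii) If $z\in S^\eta(u)$, with A1 and A2 in force when $\eta>0$, then $\ell_\nu(v;u,z)\le\varphi_\nu(v)+e$ for all $v\in U$.*

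**Proof.** (i) For $w\in Y_\nu$, the convexity of $\theta_\nu$ and the optimality of $z^\nu$ give

$$\theta_\nu(w,v^{-\nu})\ge\ell_\nu(v;u,z)+\nabla_\nu\theta_\nu(z^\nu,u^{-\nu})^\top(w-z^\nu)\ge\ell_\nu(v;u,z).$$

Minimizing over $w$, we obtain $\ell_\nu(v;u,z)\le\varphi_\nu(v)\le\theta_\nu(z^\nu,v^{-\nu})$. The left side is the first-order Taylor polynomial at $u$ of the right side, which proves (1).

(ii) The case $\eta=0$ is contained in (i). For $\eta>0$, take $\bar z\in S^0(u)$. By A2 and the optimality of $\bar z^\nu$,

$$\tfrac c2\|z^\nu-\bar z^\nu\|^2\le\theta_\nu(z^\nu,u^{-\nu})-\theta_\nu(\bar z^\nu,u^{-\nu})\le\eta .$$

Hence A1 gives $\ell_\nu(v;u,z)\le\ell_\nu(v;u,\bar z)+\eta+L\sqrt{2\eta/c}\,D$. Now apply (i) to $\bar z$. □

Write $g_\nu=\theta_\nu-\varphi_\nu-\varepsilon_\nu$. A point $u\in W_\varepsilon$ is a *Fritz John point* of (MFG$_\varepsilon$) if there is a nonzero $(\lambda_0,\dots,\lambda_N)\ge0$ with

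$$\lambda_\nu g_\nu(u)=0\ \ (\nu=1,\dots,N),\qquad\Big[\lambda_0\nabla F(u)+\sum_{\nu=1}^N\lambda_\nu\nabla g_\nu(u)\Big]^\top(v-u)\ge0\quad\forall v\in U. \tag{2}$$

The *MFCQ* holds at $u$ if (2) has no such solution with $\lambda_0=0$. Written block by block, with the gradient from Proposition 2.1 (i), this is exactly condition (12) of [6].

The tangent cone $T_{W_\varepsilon}(u)$ is the set of limits of quotients $(v^j-u)/t_j$ with $v^j\in W_\varepsilon$ and $t_j\downarrow0$.

## 3 The procedure and a multiplier inequality

Fix a relaxation $\bar\zeta\in\mathbb R^N_+$. For a triple $\omega=(u,z,\zeta)$ with $\zeta\in\mathbb R^N_+$, define

$$m_\nu(v;\omega)=\theta_\nu(v)-\ell_\nu(v;u,z)-\zeta_\nu-\bar\zeta_\nu,\qquad C(\omega)=\{v\in U:\ m_\nu(v;\omega)\le0\ \text{ for all }\nu\}.$$

Each $m_\nu$ is continuous in $(v,\omega)$, and convex and differentiable in $v$. The set $C(\omega)$ is denoted $C_\zeta(x,y,z)$ in [6]. In this notation, the method of [6] is as follows.

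> **Algorithm 1**
>
> **Data:** $\eta\ge0$, $\tau\ge0$, tolerances $\bar\eta^k\ge0$, vectors $\bar\zeta\ge\breve\eta\ge0$, and $x^0\in X$.
>
> **(S.0)** Choose $y^0$ with $u^0=(x^0,y^0)\in W_{\breve\eta}$.
>
> For $k=0,1,\dots$:
>
> **(S.1)** Choose $z^k\in S^\eta(u^k)$. Put $\Delta^k_\nu=\theta_\nu(u^k)-\theta_\nu(z^{\nu,k},u^{-\nu,k})$,
> $$\zeta^k_\nu=\min\big\{\max\{\Delta^k_\nu,0\},\ k(e+\eta\bar\zeta_\nu)\big\}, \tag{3}$$
> and $\omega^k=(u^k,z^k,\zeta^k)$.
>
> **(S.2)** Choose $u^{k+1}\in C(\omega^k)$ such that, with $s^k=u^{k+1}-u^k$,
> $$\big[\nabla F(u^{k+1})+\tau s^k\big]^\top(v-u^{k+1})\ge-\bar\eta^k\qquad\forall v\in C(\omega^k). \tag{4}$$

Condition (4) is the approximate minimum principle for $F+\frac\tau2\|\cdot-u^k\|^2$ on $C(\omega^k)$. Since $U$ is compact and $0\le\zeta^k_\nu\le|\Delta^k_\nu|$, the sequences $\{\Delta^k\}$, $\{\omega^k\}$ and $\{s^k\}$ are bounded.

**Proposition 3.1** *The iterations of Algorithm 1 are well defined and have the following properties.*

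*(i) If $\omega=(u,z,\zeta)$ is a term or a limit point of $\{\omega^k\}$, then $z\in S^\eta(u)$ and $u\in C(\omega)\subseteq W_{e+\zeta+\bar\zeta}$.*

*(ii) For every $k$,*

$$F(u^{k+1})-F(u^k)\le\bar\eta^k-\tau\|s^k\|^2. \tag{5}$$

*(iii) If $\{\bar\eta^k\}$ converges, there is an infinite index set $\mathcal K$ such that*

$$\{\omega^k\}_{k\in\mathcal K}\text{ converges}\qquad\text{and}\qquad\lim_{k\in\mathcal K}\big(\bar\eta^k-\tau\|s^k\|^2\big)\ge0. \tag{6}$$

**Proof.** (i) By Proposition 2.1 (ii), $C(\omega)\subseteq W_{e+\zeta+\bar\zeta}$ whenever $u\in U$ and $z\in S^\eta(u)$. Thus $u^k\in W_{e+\zeta^{k-1}+\bar\zeta}$ for $k\ge1$, while $u^0\in W_{\bar\zeta}$. Using (3) to bound $\zeta^{k-1}$, we get in both cases

$$\Delta^k_\nu\le\theta_\nu(u^k)-\varphi_\nu(u^k)\le\bar\zeta_\nu+k(e+\eta\bar\zeta_\nu).$$

Since also $\Delta^k_\nu\le\bar\zeta_\nu+\max\{\Delta^k_\nu,0\}$, we have $m_\nu(u^k;\omega^k)=\Delta^k_\nu-\zeta^k_\nu-\bar\zeta_\nu\le0$. So the compact convex set $C(\omega^k)$ contains $u^k$, and any minimizer of the subproblem is admissible in (S.2).

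The relations $z\in S^\eta(u)$ and $u\in C(\omega)$ are non-strict inequalities between continuous functions, so they pass to limit points.

(ii) Take $v=u^k$ in (4) and use $F(u^{k+1})-F(u^k)\le\nabla F(u^{k+1})^\top s^k$.

(iii) By (5), the partial sums of the bounded sequence $\bar\eta^k-\tau\|s^k\|^2$ are at least $\min_UF-F(u^0)$. Its upper limit is therefore nonnegative. Take a subsequence attaining this upper limit along which $\omega^k$ converges. □

The next lemma is the core of the proof. It assumes no constraint qualification. For $\tau>0$ and $\bar\eta^k\to\hat\eta$, put

$$M=\tau D+H+L_{\nabla F}D,\qquad\delta=\hat\eta+M\sqrt{\hat\eta/\tau}.$$

**Lemma 3.2** *Let $\tau>0$ and $\bar\eta^k\to\hat\eta$. Let $\mathcal K$ satisfy (6), with limit $\hat\omega=(\hat u,\hat z,\hat\zeta)$. Then there is a nonzero $(\lambda_0,\dots,\lambda_N)\ge0$ such that*

$$\lambda_0\big[\nabla F(\hat u)^\top(v-\hat u)+\delta\big]+\sum_{\nu=1}^N\lambda_\nu\,m_\nu(v;\hat\omega)\ge0\qquad\forall v\in U. \tag{7}$$

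**Proof.** The bracket in (4) is within $(L_{\nabla F}+\tau)\|s^k\|$ of $\nabla F(u^k)$. Hence, for $v\in C(\omega^k)$,

$$\nabla F(u^k)^\top(v-u^k)=\nabla F(u^k)^\top(v-u^{k+1})+\nabla F(u^k)^\top s^k\ge-\bar\eta^k-M\|s^k\|. \tag{8}$$

Let $h_0(v)=\nabla F(\hat u)^\top(v-\hat u)+\delta$ and $h_\nu(v)=m_\nu(v;\hat\omega)$. Suppose that $v\in U$ and $h_1(v),\dots,h_N(v)<0$. By continuity, $v\in C(\omega^k)$ for all large $k\in\mathcal K$. By (6), $\limsup_{k\in\mathcal K}\|s^k\|\le\sqrt{\hat\eta/\tau}$, so (8) gives $h_0(v)\ge0$ in the limit.

Thus the origin does not belong to

$$G=\{r\in\mathbb R^{N+1}:\ \text{there is }v\in U\text{ with }r_i>h_i(v)\text{ for }i=0,\dots,N\}.$$

This set is nonempty, and it is convex because $U$ and the $h_i$ are convex. The separation theorem gives $\lambda\ne0$ with $\lambda^\top r\ge0$ on $G$. Each coordinate of a point of $G$ can be increased without leaving $G$, so $\lambda\ge0$. Letting $r_i\downarrow h_i(v)$ for all $i$ gives (7). □

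## 4 Convergence when the followers respond inexactly ($\eta>0$)

The following result contains [6, Theorem 4.4].

**Theorem 4.1** *Let $\eta>0$, assume A1 and A2, and let $\{\omega^k\}$ be generated by Algorithm 1.*

*(i) We have $u^k\in W_{e+\zeta^{k-1}+\bar\zeta}$ for $k\ge1$. Every limit point $(\tilde u,\tilde z,\tilde\zeta)$ satisfies $\tilde u\in W_{e+\tilde\zeta+\bar\zeta}$, and (5) holds for all $k$.*

*(ii) Suppose that $\bar\zeta>0$, $\tau>0$ and $\bar\eta^k\to\hat\eta$.*

- *(a) Some index set $\mathcal K$ satisfies (6).*
- *(b) For any such $\mathcal K$, the limit $\hat\omega=(\hat u,\hat z,\hat\zeta)$ satisfies $\hat u\in C(\hat\omega)$ and*

$$\nabla F(\hat u)^\top(v-\hat u)\ge-\Big[\hat\eta+\sqrt{\hat\eta/\tau}\,(\tau D+H+L_{\nabla F}D)\Big]\qquad\forall v\in C(\hat\omega). \tag{9}$$

**Proof.** Everything except (9) follows from Proposition 3.1. Since $e>0$ and $\{\Delta^k\}$ is bounded, (3) gives $\zeta^k_\nu\ge\Delta^k_\nu$ for large $k$. Hence $m_\nu(\hat u;\hat\omega)\le-\bar\zeta_\nu<0$ for all $\nu$, and (7) at $v=\hat u$ rules out $\lambda_0=0$. For $v\in C(\hat\omega)$, the sum in (7) is nonpositive. Dividing by $\lambda_0$ gives (9). □

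## 5 Convergence when the followers respond exactly ($\eta=0$)

Here $e=0$ and $\zeta^k=0$, and A1 and A2 are not assumed. The following result contains the main theorem, [6, Theorem 5.5].

**Theorem 5.1** *Let $\eta=0$ and $\varepsilon=\bar\zeta$, and let $\{\omega^k\}$ be generated by Algorithm 1.*

*(i) All iterates $u^k$ and all their limit points belong to $W_\varepsilon$, and (5) holds for all $k$.*

*(ii) Suppose that $\tau>0$ and $\bar\eta^k\to\hat\eta$.*

- *(a) Some index set $\mathcal K$ satisfies (6).*
- *(b) For any such $\mathcal K$, the limit $\hat\omega=(\hat u,\hat z,0)$ satisfies $\hat u\in C(\hat\omega)\subseteq W_\varepsilon$. If the MFCQ holds at $\hat u$, then (9) holds. Otherwise $\hat u$ is a Fritz John point of* (MFG$_\varepsilon$).

*(iii) Suppose that $\tau>0$ and $\sum_k\bar\eta^k<\infty$, as is the case when $\bar\eta^k=0$ for all $k$.*

- *(a) We have $\|u^{k+1}-u^k\|\to0$.*
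- *(b) Every limit point $\hat\omega=(\hat u,\hat z,0)$ satisfies $\hat u\in C(\hat\omega)\subseteq W_\varepsilon$. If the MFCQ holds at $\hat u$, then*

$$\nabla F(\hat u)^\top d\ge0\qquad\forall d\in T_{W_\varepsilon}(\hat u). \tag{10}$$

*Otherwise $\hat u$ is a Fritz John point of* (MFG$_\varepsilon$).

**Proof.** Proposition 3.1 gives (i), (ii)(a) and the inclusions $\hat u\in C(\hat\omega)\subseteq W_\varepsilon$. In case (iii), summing (5) gives $\sum_k\|s^k\|^2<\infty$. This proves (iii)(a), and shows that every convergent subsequence satisfies (6), with $\hat\eta=\delta=0$. So Lemma 3.2 applies to $\hat\omega$ in both (ii)(b) and (iii)(b).

If the MFCQ fails at $\hat u$, then (2) holds with $\lambda_0=0$ by definition. Assume from now on that the MFCQ holds. Since $\hat z\in S^0(\hat u)$, relation (1) gives

$$m_\nu(v;\hat\omega)=g_\nu(v)+o(\|v-\hat u\|), \tag{11}$$

so $m_\nu(\cdot\,;\hat\omega)$ and $g_\nu$ have the same value and gradient at $\hat u$.

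Suppose that $\lambda_0=0$ in (7). Taking $v=\hat u$ and using $g_\nu(\hat u)\le0$, we get $\lambda_\nu g_\nu(\hat u)=0$ for all $\nu$. The left side of (7) therefore vanishes at $\hat u$ and attains its minimum over $U$ there. The minimum principle gives (2) with $\lambda_0=0$, contrary to the MFCQ.

We may thus normalize $\lambda_0=1$, and (7) becomes

$$\nabla F(\hat u)^\top(v-\hat u)\ge-\delta-\sum_{\nu=1}^N\lambda_\nu\,m_\nu(v;\hat\omega)\qquad\forall v\in U. \tag{12}$$

For $v\in C(\hat\omega)$ the sum is nonpositive, which proves (9).

For $v\in W_\varepsilon$ the sum is at most $o(\|v-\hat u\|)$, by (11). Let $\delta=0$ and $d=\lim_j(v^j-\hat u)/t_j$, with $v^j\in W_\varepsilon$ and $t_j\downarrow0$. Put $v=v^j$ in (12), divide by $t_j$ and let $j\to\infty$. This proves (10). □

We add two remarks.

- The last step uses only $\delta=0$. Under the MFCQ, (10) therefore also holds in case (ii) when $\hat\eta=0$. In that situation both sides of (12) agree at $\hat u$, and the minimum principle shows that $\lambda_1,\dots,\lambda_N$ are KKT multipliers.
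- Whenever (9) holds, the convexity of $F$ gives the suboptimality bound $F(\hat u)\le F(v)+\delta$ for all $v\in C(\hat\omega)$.

## 6 Conclusions

Under the hypotheses of [6], both convergence theorems for Algorithm 1 follow from the affine estimate (1) and the multiplier inequality (7). The latter holds on the fixed set $U$, so the convergence of the moving feasible sets never has to be studied. Once the objective's multiplier is known to be positive, restricting (7) to the limiting subproblem gives approximate stationarity. With exact responses and vanishing tolerances, restricting it to the feasible set of the game gives stationarity on the tangent cone.
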